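# A Sharp Threshold for Shrinking Trust Regions in Differentially Private Inexact ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

The trust-region version of differentially private (DP) inexact ADMM confines each agent's step to a radius $\delta_t$. Its convergence has remained open. We ask how fast the radius may shrink, and we show that the expected answer, $\sum_t\delta_t=\infty$, is wrong. Our setting is ridge-regularized smooth convex learning, with a trust region in any norm and with power-law radii $\delta_t$ and penalties $\rho_t$. The private algorithm converges almost surely to the primal–dual solution if and only if
$$\rho_t\to0\qquad\text{and}\qquad \sum_t\delta_t^{4/3}\rho_t^{-1/3}=\infty .$$
The squared error is then $O(\rho_t\log t)$, which is tight up to the logarithm. Without noise and with a sufficiently large constant penalty, the critical radius is $t^{-3/4}$. Beyond the threshold the multipliers can diverge, and the agents can reach consensus arbitrarily close to their starting point.

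## 1 Introduction

In this work we study DP-IADMM-Trust, a federated learning algorithm of Ryu and Kim [1]. Each agent linearizes its loss, adds Laplace noise to its ADMM subproblem, and solves that subproblem within distance $\delta_t$ of its previous iterate. This was the most accurate method in the main experiments of [1]. The convergence theorem there, however, covers only a variant with a proximal term in place of the trust region.

We ask how fast $\delta_t$ may tend to zero. The radius acts as a step size, so $\sum_t\delta_t=\infty$ is necessary, and stochastic approximation [5] suggests that it is sufficient. But the trust region slows the local models without slowing the multiplier update. The multipliers overshoot and oscillate, and shrinking the radius amplifies the oscillation. We determine exactly when this amplification defeats the damping supplied by convexity.

**Related Work.** Convergence results for private ADMM include those of Huang et al. [3] and Cyffers et al. [4], neither of which has a trust region. The sequel [2] to [1] analyzes the proximal variant. It obtains an $O(1/T)$ rate for strongly convex losses, assuming that the multipliers stay bounded. We know of no earlier convergence or divergence theorem for the trust-region variant.

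A small $\ell_\infty$ trust region produces sign steps. Sign methods are known to fail through bias, caused by nonsmoothness or by heterogeneous data [7, 8]. The failure found here is different: the losses are smooth, and the only equilibrium is the correct one. Two-time-scale theory [6] does not detect it, since that theory needs stable fast dynamics and ours are conservative to leading order.

Several ingredients of our analysis are classical. The overshoot of an integrator behind a saturated actuator is called *windup* [9]. Lyapunov functions built from primal–dual residuals appear in [10], and smoothing a support function by noise appears in [11]. Our exponent comes from the virial theorem and adiabatic invariance [12, §§10, 49]. A related factor of $2/3$ occurs for inertial methods applied to $|x|$ [13].

**Contributions.** Our main results are the following:

- A proof of almost sure convergence for DP-IADMM-Trust, for any norm and any heterogeneity, with a last-iterate rate that is tight up to a logarithm
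- A necessary and sufficient condition on power-law schedules, including the critical case
- The exact growth rate of the multipliers beyond the threshold, and examples in which learning stops

**Organization and Notation.** Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 illustrates them. Proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm and $\Delta X_t:=X_{t+1}-X_t$. For $z=(z_1,\dots,z_P)$, let $\bar z$ be the mean of the blocks and $Qz:=(z_p-\bar z)_p$. The map $Q$ is an orthogonal projection.

## 2 Federated Learning Model

**Distributed ERM.** There are $P\ge2$ agents, who wish to minimize $\sum_p f_p(w)$ over $w\in\mathbb R^d$. The minimizer is $w^*$, and the optimal multipliers are $\lambda_p^*:=\nabla f_p(w^*)$.

**Inexact ADMM.** Let $B$ be the unit ball of any norm on $\mathbb R^d$. Starting from $(z^1,\lambda^1)$, Algorithm 2 of [1] iterates
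$$
\begin{aligned}
w^{t+1}&=\bar z^t-\bar\lambda^t/\rho_t,\\
z_p^{t+1}&=\operatorname*{arg\,min}_{z\in z_p^t+\delta_tB}\ \langle\nabla f_p(z_p^t)+\xi_p^t,z\rangle+\tfrac{\rho_t}{2}\|w^{t+1}-z+\lambda_p^t/\rho_t\|^2,\\
\lambda_p^{t+1}&=\lambda_p^t+\rho_t(w^{t+1}-z_p^{t+1}).
\end{aligned}\tag{1}
$$
We measure its error by
$$\mathrm{err}_t:=\sum_p\big(\|z_p^t-w^*\|^2+\|\lambda_p^t-\lambda_p^*\|^2\big).$$

**Assumption 1.**

1. We have $f_p=\ell_p+\frac\mu2\|\cdot\|^2$ with $\mu>0$. Each $\ell_p$ is convex and $C^3$, with bounded derivatives of orders one to three. We let $L$ bound the Hessians of the $f_p$.
2. We have $\delta_t=\delta_1t^{-\theta}$ and $\rho_t=\rho_1t^{-\kappa}$, with $0<\theta<1$ and $0\le\kappa\le\theta$.
3. One of two cases holds. In the *private case*, all noise coordinates are independent centered Laplace variables, with a fixed scale $b_p>0$ for agent $p$. In the *nonprivate case*, $\xi=0$, $\kappa=0$, and $\rho_1\ge4L$.

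The regularized multiclass logistic regression of [1] satisfies the first condition.

**Remark 1.** We depart from [1] in two ways: the model is unconstrained, and the noise scale does not depend on the data or the iterate. If $\bar\epsilon b_p$ bounds the global $\ell_1$ sensitivity of $\nabla f_p$, then every iteration is $\bar\epsilon$-DP, because it post-processes a Laplace mechanism [15].

## 3 Inexact ADMM with a Shrinking Trust Region

Replace $f_p(x)$ by $f_p(w^*+x)-\langle\lambda_p^*,x\rangle$ and translate the iterates accordingly. This preserves (1) and Assumption 1, so in the analysis we take $w^*=0$ and $\lambda^*=0$.

Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on this centered problem, $B$, the noise scales, the schedules, and $z^1$. They do not depend on $t$. Except in almost sure asymptotic statements, they do not depend on $\lambda^1$ or on the realized noise.

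### 3.1 Energy Analysis

Put $f(z):=\sum_pf_p(z_p)$, $\mathcal B:=B^P$, and
$$a:=\theta-\kappa,\qquad \varepsilon_t:=\rho_t\delta_t,\qquad m_t:=\delta_t/\rho_t,\qquad \tau_t:=t\delta_t/(1-\theta).$$
Then $m_t=m_1t^{-a}$, $\delta_t=O(\rho_t)$, and $\|z^t\|\le C\tau_t$. Define
$$e^t:=Qz^t,\qquad u^t:=Q\lambda^t,\qquad v^t:=u^t-\rho_te^t-\nabla f(z^t).$$
With $\Pi_{\mathcal B}$ the Euclidean projection onto $\mathcal B$, iteration (1) becomes
$$z^{t+1}=z^t+\delta_t\sigma^t,\qquad \sigma^t=\Pi_{\mathcal B}\big((v^t-\xi^t)/\varepsilon_t\big),\qquad u^{t+1}=u^t-\rho_te^{t+1}.\tag{2}$$
Also $\bar\lambda^{t+1}=\rho_t(\bar z^t-\bar z^{t+1})$. Hence $\bar\lambda^t=O(\varepsilon_t)$ and $w^{t+1}=\bar z^t+O(\delta_t)$ for $t\ge2$, and it suffices to study (2).

Let $\mathcal F_t$ be generated by $\xi^1,\dots,\xi^{t-1}$, and let $\mathbb E_t$ denote conditional expectation given $\mathcal F_t$. Define
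$$\Psi_t(x):=\max_{\sigma\in\mathcal B}\big\{\langle x,\sigma\rangle-\tfrac{\varepsilon_t}2\|\sigma\|^2\big\},\qquad \Phi_t(v):=\mathbb E\big[\Psi_t(v-\xi)-\Psi_t(-\xi)\big].$$
The mean step is $\phi^t:=\mathbb E_t\sigma^t=\nabla\Phi_t(v^t)$, and $\zeta^t:=\sigma^t-\phi^t$ is a bounded martingale difference. The potential, kinetic, and total energies and the virial are
$$U_t:=\Phi_t(v^t),\qquad K_t:=\frac{\|e^t\|^2}{2m_t},\qquad E_t:=U_t+K_t,\qquad V_t:=\langle u^t,e^t\rangle .$$

**Lemma 1.** Let $\beta_t=1$ in the private case and $\beta_t=\varepsilon_t$ in the nonprivate case.

(i) $\Phi_t$ is convex, and $0\le\Phi_t(v)\le\langle v,\nabla\Phi_t(v)\rangle\le\Phi_t(v)+C$.

(ii) $|\Phi_{t+1}-\Phi_t|\le C\varepsilon_t/t$ and $\|\nabla\Phi_{t+1}-\nabla\Phi_t\|\le C/t$.

(iii) $\nabla\Phi_t$ is $(C/\beta_t)$-Lipschitz, $\|\nabla\Phi_t(v)\|\asymp\min\{1,\|v\|/\beta_t\}$, and $\Phi_t(v)\asymp\|v\|\,\|\nabla\Phi_t(v)\|$.

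(iv) Along the iterates,
$$\|v^t\|\le C(\sqrt{U_t}+U_t),\qquad \|v^t\|\|\phi^t\|\le C(1+U_t)\|\phi^t\|^2,\qquad \|z^t\|+\|u^t\|\le C(\|v^t\|+\|e^t\|).$$

*Proof.* See Appendix A.2.

Put $\gamma_t:=(1+\|e^t\|)/\tau_t$, which is bounded. Let $\omega_t:=\rho_t$ in the private case and $\omega_t:=\gamma_t$ in the nonprivate case. Finally, let $n^t:=\rho_te^t-\delta_t\nabla^2f(z^t)\phi^t$. Note that
$$\rho_t\|e^t\|=\sqrt{2\varepsilon_tK_t},\qquad \|n^t\|^2\le C\varepsilon_t(K_t+\|\phi^t\|^2).\tag{3}$$

**Proposition 1.** There is an adapted process $\hat E_t=E_t+O(\rho_t\|e^t\|+\varepsilon_t)$ such that
$$\Delta E_t\ge\tfrac atK_t+\tfrac{\varepsilon_t}2\|Q\sigma^t\|^2-L\delta_t\|\phi^t\|^2+\langle n^t,\zeta^t\rangle-C\varepsilon_t(\|\phi^t\|+\gamma_t),\tag{4}$$
$$\Delta\hat E_t\le\tfrac atK_t-\mu\delta_t\|\phi^t\|^2+\langle n^t,\zeta^t\rangle+C\delta_t\omega_t.\tag{5}$$
Moreover,
$$\Delta V_t=\delta_t\big[\langle u^t,\phi^t\rangle-2K_t+\langle u^t,\zeta^t\rangle+O(\rho_t\|e^t\|+\varepsilon_t)\big],\tag{6}$$
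$$\langle u^t,\phi^t\rangle=U_t+\mu\langle z^t,\phi^t\rangle+O(1+\|e^t\|),\tag{7}$$
and almost surely
$$m_tE_t=O(\tau_t^{3/2}),\qquad\gamma_t=O(\tau_t^{-1/4}).\tag{8}$$

*Proof.* See Appendix A.3.

**Remark 2.** The following heuristic explains the threshold. At high energy, (6) and (7) force $U\approx2K$ on average, so $K\approx E/3$. The term $aK_t/t$ then makes the energy grow like $t^{a/3}$, much as a ball bounces higher when gravity slowly weakens. Damping removes only $O(\delta_t)$ per step. The relative loss per step is therefore of order $\delta_tt^{-a/3}\asymp\delta_t^{4/3}\rho_t^{-1/3}$, and the oscillation survives when these losses are summable.

### 3.2 Convergence Analysis

Under Assumption 1, the series $\sum_t\delta_t^{4/3}\rho_t^{-1/3}$ diverges exactly when $4\theta-\kappa\le3$.

**Theorem 1.** Suppose that Assumption 1 holds and $4\theta-\kappa\le3$. Fix any starting point. In the nonprivate case, $\mathrm{err}_t\to0$. In the private case with $\kappa>0$, almost surely $\mathrm{err}_t=O(\rho_t\log t)$.

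*Proof.* See Appendix A.4.

The next result shows that only the logarithm could be improved. It also shows that a constant penalty never gives primal–dual convergence in the presence of noise.

**Theorem 2.** In the private case of Assumption 1, for every starting point, almost surely $\limsup_t\mathrm{err}_t/\rho_t>0$.

*Proof.* See Appendix A.5.

### 3.3 Divergence Analysis

We say that a run *winds up* if the agents reach consensus, meaning $Qz^t\to0$, while
$$0<\limsup_{t\to\infty}\frac{\|\lambda^t\|}{(\rho_t/\delta_t)^{1/3}}<\infty .$$
When $4\theta-\kappa>3$, the denominator tends to infinity.

**Theorem 3.** Suppose that Assumption 1 holds and $4\theta-\kappa>3$.

(i) In the private case, the run winds up with positive probability from every starting point.

(ii) In either case, for every $z^1$ and $\eta\in(0,1)$ there is an $M$ with the following property. If $\|Q(\lambda^1-\lambda^*)\|\ge M$, then the run winds up with probability at least $1-\eta$.

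(iii) If $P=2$ and $d=1$, then $M$ can be chosen so that, with probability at least $1-\eta$, the run winds up and $w^t$ converges to a point within $\eta$ of the initial mean $\bar z^1$.

*Proof.* See Appendix A.6.

Adding linear terms that sum to zero to the $f_p$ changes $\lambda^*$, but it changes neither the global objective nor the centered problem. With the usual choice $\lambda^1=0$, the hypothesis in (ii) therefore says that the agents are sufficiently heterogeneous.

Theorems 1–3 together give the characterization.

**Corollary 1.** Under Assumption 1, fix any problem. From any given starting point, the private algorithm has $\mathrm{err}_t\to0$ almost surely if and only if
$$\rho_t\to0\qquad\text{and}\qquad\sum_t\delta_t^{4/3}\rho_t^{-1/3}=\infty.$$
The nonprivate algorithm has $\mathrm{err}_t\to0$ from every starting point if and only if $\sum_t\delta_t^{4/3}=\infty$.

## 4 Examples

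The statements in this section follow from the theorems; we report no simulations.

**Schedules.** The radius $\delta_t=t^{-0.8}$ satisfies both Robbins–Monro conditions, $\sum_t\delta_t=\infty$ and $\sum_t\delta_t^2<\infty$. The outcome nevertheless depends on the penalty.

| $\rho_t$ | $4\theta-\kappa$ | Private algorithm |
|---|---|---|
| constant | 3.2 | winds up with positive probability |
| $t^{-0.1}$ | 3.1 | winds up with positive probability |
| $t^{-0.2}$ | 3.0 | $\mathrm{err}_t=O(t^{-0.2}\log t)$ |
| $t^{-0.8}$ | 2.4 | $\mathrm{err}_t=O(t^{-0.8}\log t)$ |

**Two Quadratics.** Let $f_1(w)=\frac12(w-G)^2$ and $f_2(w)=\frac12(w+G)^2$, so that $w^*=0$. Take $z^1=(1,1)$, $\lambda^1=0$, $\rho_t=4$, and $\delta_t=t^{-0.8}$, with any fixed noise scales or with no noise. For large $G$, with probability at least $0.99$, the model $w^t$ converges to a point of $[0.99,1.01]$. The consensus violation tends to zero, so monitoring it does not reveal the failure.

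## 5 Conclusion

We characterized the schedules in Assumption 1 under which DP-IADMM-Trust converges to the primal–dual solution. The results support letting the penalty shrink with the radius. The choice $\rho_t\propto\delta_t$ converges for every $\theta<1$, with squared error $O(t^{-\theta}\log t)$.

Our rates are asymptotic, and we have not tracked their dependence on the dimension or the privacy level. We have not treated active constraints or nonsmooth losses. With noise, a constant penalty, and $\theta\le3/4$, Theorem 2 excludes primal–dual convergence, but we have not determined whether $w^t$ alone converges.

## References

1. M. Ryu and K. Kim. Differentially private federated learning via inexact ADMM. arXiv:2106.06127, 2021.
2. M. Ryu and K. Kim. Differentially private federated learning via inexact ADMM with multiple local updates. arXiv:2202.09409, 2022.
3. Z. Huang, R. Hu, Y. Guo, E. Chan-Tin, and Y. Gong. DP-ADMM: ADMM-based distributed learning with differential privacy. arXiv:1808.10101, 2018.
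4. E. Cyffers, A. Bellet, and D. Basu. From noisy fixed-point iterations to private ADMM for centralized and federated learning. *ICML*, 2023.
5. H. Robbins and S. Monro. A stochastic approximation method. *Ann. Math. Statist.*, 1951.
6. V. S. Borkar. Stochastic approximation with two time scales. *Systems Control Lett.*, 1997.
7. S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.
8. X. Chen, T. Chen, H. Sun, Z. S. Wu, and M. Hong. Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. *NeurIPS*, 2020.
9. K. J. Åström and L. Rundqwist. Integrator windup and how to avoid it. *American Control Conference*, 1989.
10. D. Feijer and F. Paganini. Stability of primal–dual gradient dynamics and applications to network optimization. *Automatica*, 2010.
11. J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.
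12. L. D. Landau and E. M. Lifshitz. *Mechanics*, 3rd edition, 1976.
13. V. Apidopoulos, J.-F. Aujol, and C. Dossal. The differential inclusion modeling FISTA algorithm and optimality of convergence rate in the case $b\le3$. *SIAM J. Optim.*, 2018.
14. H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
15. C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

## A Appendix

### A.1 Two Martingale Facts

**(RS)** [14] Let $Y_t,A_t,B_t,D_t\ge0$ be adapted, with $\mathbb E_tY_{t+1}\le(1+A_t)Y_t+B_t-D_t$ and $\sum_t(A_t+B_t)<\infty$ almost surely. Then almost surely $Y_t$ converges to a finite limit and $\sum_tD_t<\infty$.

**(AH)** Let $x^k$ be adapted, let $s\ge2$, and let $S>0$ be $\mathcal F_s$-measurable. With conditional probability at least $1-s^{-2}$,
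$$\Big|\sum_{k=s}^{t-1}\langle x^k,\zeta^k\rangle\Big|\le C\sqrt{S\log s}\qquad\text{for every $t$ with }\sum_{k=s}^{t-1}\|x^k\|^2\le S.$$
This is the maximal Azuma–Hoeffding inequality. To obtain it, apply Ville's inequality to the supermartingales $\exp(\pm b\sum\langle x^k,\zeta^k\rangle-Cb^2\sum\|x^k\|^2)$ with $b=\sqrt{\log s/S}$. If (AH) is used a bounded number of times for each $s$, then by Borel–Cantelli its conclusions hold almost surely for all large $s$.

### A.2 Proof of Lemma 1

(i) The function $\Phi_t$ is convex and even, and it vanishes at $0$. This gives the first two inequalities. Let $h$ be the support function of $\mathcal B$. Since $h-C\le\Psi_t\le h$, Jensen's inequality gives $\Phi_t\ge h-C$. Since $\nabla\Phi_t(v)\in\mathcal B$, we also have $\langle v,\nabla\Phi_t(v)\rangle\le h(v)$.

(ii) The first bound follows from $|\Delta\varepsilon_t|\le C\varepsilon_t/t$. Let $\sigma,\sigma'$ be the maximizers defining $\Psi_t(x),\Psi_{t+1}(x)$. Adding their variational inequalities gives
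$$\varepsilon_t\|\sigma'-\sigma\|^2\le(\varepsilon_t-\varepsilon_{t+1})\langle\sigma',\sigma'-\sigma\rangle,$$
so $\|\sigma'-\sigma\|\le C/t$.

(iii) In the nonprivate case, $\nabla\Phi_t(v)=\Pi_{\mathcal B}(v/\varepsilon_t)$ is $(1/\varepsilon_t)$-Lipschitz, and $\Phi_t(v)=\|v\|^2/(2\varepsilon_t)$ for $\|v\|\le c\varepsilon_t$.

In the private case, $\nabla\Phi_t$ is the convolution of a bounded function with a density whose gradient is integrable. It is therefore $C$-Lipschitz. For a lower bound, fix a unit vector $n$ and a vector $x\perp n$ with $\|x\|\le1$. The function $\psi(s):=\Psi_t(x+sn)$ is convex and $C^{1,1}$, with $\psi(0)\le C$ and $\psi(s)\ge c|s|-C$. For a large constant $R$ it follows that
$$\int_{-R}^R\psi''=\psi'(R)-\psi'(-R)\ge c.$$
The noise density is bounded below on the ball of radius $R+2$. Integrating over $x$ gives $\partial_n^2\Phi_t(v)\ge c$ for $\|v\|\le1$.

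In both cases, convexity now yields $\Phi_t(v)\ge c\|v\|\min\{1,\|v\|/\beta_t\}$. Conversely,
$$\Phi_t(v)\le\|v\|\|\nabla\Phi_t(v)\|\le C\|v\|\min\{1,\|v\|/\beta_t\}.$$
This proves both equivalences.

(iv) The first two bounds follow from (iii), by treating $\|v^t\|\le\beta_t$ and $\|v^t\|>\beta_t$ separately. For the third, $u^t$ and $e^t$ are orthogonal to $z^t-e^t$, and $\nabla f(0)=0$. Hence
$$\mu\|z^t\|^2\le\langle\nabla f(z^t),z^t\rangle=-\langle v^t,z^t-e^t\rangle+\langle\nabla f(z^t),e^t\rangle\le(\|v^t\|+L\|e^t\|)\|z^t\|.$$
Finally, $\|u^t\|\le\|v^t\|+\rho_t\|e^t\|+L\|z^t\|$. ∎

### A.3 Proof of Proposition 1

Let $H_t$ be the average of $\nabla^2f$ over the segment from $z^t$ to $z^{t+1}$. Then $\mu I\preceq H_t\preceq LI$ and $H_t=\nabla^2f(z^t)+O(\delta_t)$. From (2),
$$\Delta v^t=-\rho_{t+1}e^{t+1}-\delta_t(\rho_tQ+H_t)\sigma^t,\tag{9}$$
$$K_{t+1}=(1+1/t)^a\big[K_t+\rho_t\langle e^t,\sigma^t\rangle+\tfrac{\varepsilon_t}2\|Q\sigma^t\|^2\big].$$
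Since $1/t\asymp\delta_t/\tau_t$, each of $K_t/t^2$, $\rho_t\|e^t\|/t$, and $\varepsilon_t/t$ is $O(\varepsilon_t\gamma_t)$. Therefore
$$\Delta K_t=\tfrac atK_t+\rho_t\langle e^t,\sigma^t\rangle+\tfrac{\varepsilon_t}2\|Q\sigma^t\|^2+O(\varepsilon_t\gamma_t).\tag{10}$$

*Proof of (4).* Convexity and Lemma 1(ii) give $\Delta U_t\ge\langle\phi^t,\Delta v^t\rangle-C\varepsilon_t/t$. By (9),
$$\Delta v^t=-\rho_te^t-\delta_t\nabla^2f(z^t)\sigma^t+O(\varepsilon_t).$$
Substituting this and adding (10) gives (4).

*Proof of (5), private case.* Apply the co-coercivity inequality for the smooth convex function $\Phi_{t+1}$. With Lemma 1(ii) and $t^{-2}=O(\varepsilon_t)$, it gives
$$\Delta U_t\le\langle\phi^{t+1},\Delta v^t\rangle-c\|\Delta\phi^t\|^2+C\varepsilon_t.$$
By (9),
$$\langle\phi^{t+1},\Delta v^t\rangle=-\rho_{t+1}\langle\phi^{t+1},e^{t+1}\rangle-\delta_t\langle\phi^t,\nabla^2f(z^t)\sigma^t\rangle+O(\delta_t\|\Delta\phi^t\|+\varepsilon_t).$$
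Young's inequality absorbs $\delta_t\|\Delta\phi^t\|$ at a cost of $O(\delta_t^2)=O(\varepsilon_t)$. Adding (10) proves (5) with $\hat E_t:=E_t+\rho_t\langle\phi^t,e^t\rangle$.

*Proof of (5), nonprivate case.* Here $\sigma^t=\phi^t$ and $\rho_t=\rho$. The problem defining $\Psi_t(v^t)$ is $\varepsilon_t$-strongly concave. Evaluating its objective at $\phi^{t+1}$ gives
$$\Delta U_t\le\langle\phi^{t+1},\Delta v^t\rangle-\tfrac{\varepsilon_t}2\|\Delta\phi^t\|^2+C\varepsilon_t/t.$$
Together with (9) and (10), this yields
$$\Delta\big(E_t+\rho\langle\phi^t,e^t\rangle\big)\le\tfrac atK_t+\delta_tS_t+C\varepsilon_t\gamma_t,$$
where
$$
\begin{aligned}
S_t&:=-\langle\phi^{t+1},(\rho Q+H_t)\phi^t\rangle+\tfrac\rho2\|Q\phi^t\|^2-\tfrac\rho2\|\Delta\phi^t\|^2\\
&=\tfrac12\big(\|\Delta\phi^t\|_{H_t}^2-\|\phi^{t+1}\|_{H_t}^2-\|\phi^t\|_{H_t}^2\big)-\tfrac\rho2\|(I-Q)\Delta\phi^t\|^2-\tfrac\rho2\|Q\phi^{t+1}\|^2 .
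\end{aligned}
$$
We have
$$\tfrac12\|\Delta\phi^t\|_{H_t}^2\le\tfrac L2\|(I-Q)\Delta\phi^t\|^2+L\|Q\phi^{t+1}\|^2+L\|Q\phi^t\|^2.$$
Since $\rho\ge4L$, it follows that $S_t\le-\mu\|\phi^t\|^2+D_t-D_{t+1}$, where $D_t:=L\|Q\phi^t\|^2+\frac\mu2\|\phi^t\|^2$. As $\delta_t$ decreases, (5) holds with $\hat E_t:=E_t+\rho\langle\phi^t,e^t\rangle+\delta_tD_t$.

*Proof of (6) and (7).* From (2), $\Delta V_t=\delta_t\langle u^t,\sigma^t\rangle-\rho_t\|e^{t+1}\|^2$, which gives (6). Equation (7) follows from Lemma 1(i) and $u^t=v^t+\rho_te^t+\mu z^t+O(1)$.

*Proof of (8).* We have $\hat E_t\ge K_t-C(\rho_t\|e^t\|+\varepsilon_t)$. The estimates preceding (10) then give
$$(m_t-m_{t+1})\hat E_t\ge m_{t+1}\big(\tfrac atK_t-C\varepsilon_t\big).$$
Hence (5) implies $\mathbb E_t\Delta(m_t\hat E_t)\le Cm_t\varepsilon_t=C\delta_t^2$. By (3), $m_t\hat E_t+C\ge m_tE_t/2\ge0$. Since $\sum_t\delta_t^2\tau_t^{-3/2}<\infty$, (RS) shows that $(m_t\hat E_t+C)/\tau_t^{3/2}$ is almost surely bounded. The bound on $\gamma_t$ follows from $\|e^t\|^2\le2m_tE_t$. ∎

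### A.4 Proof of Theorem 1

We first exclude windup, and then show that the energy is halved repeatedly.

**Lemma 2.** Under the hypotheses of Theorem 1, almost surely $E_t/\tau_t\to0$.

*Proof.* Let $r:=a/(3(1-\theta))$. The hypothesis $4\theta-\kappa\le3$ says that $r\in[0,1]$. Put $\alpha_t:=\delta_t/\tau_t=(1-\theta)/t$, so that
$$a/t=3r\alpha_t,\qquad \tau_t/\tau_{t+1}=1-\alpha_t+O(t^{-2}).$$
Let $y^t:=z^t/\tau_t$, which is bounded, and define
$$J_t:=\frac{\hat E_t}{\tau_t}+\frac{rV_t}{\tau_t^2}+\frac\mu2\|y^t\|^2,\qquad R_t:=(\omega_t+\gamma_t)\Big(1+\frac{E_t}{\tau_t}\Big).$$
Lemma 1(iv) gives $\|u^t\|/\tau_t\le C(1+E_t/\tau_t)$. Thus $|V_t|/\tau_t^2\le C\gamma_t(1+E_t/\tau_t)$, and
$$J_t=E_t/\tau_t+\tfrac\mu2\|y^t\|^2+O\big(\gamma_t(1+E_t/\tau_t)\big).\tag{11}$$
By (5), (6), (2), and $1/t=O(\gamma_t)$,
$$
\begin{aligned}
\mathbb E_t\Delta(\hat E_t/\tau_t)&\le\alpha_t\big[(3rK_t-E_t)/\tau_t-\mu\|\phi^t\|^2+CR_t\big],\\
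\Delta(V_t/\tau_t^2)&=\alpha_t\big[(\langle u^t,\phi^t+\zeta^t\rangle-2K_t)/\tau_t+O(R_t)\big],\\
\mathbb E_t\Delta\big(\tfrac12\|y^t\|^2\big)&=\alpha_t\big[\langle y^t,\phi^t\rangle-\|y^t\|^2+O(R_t)\big].
\end{aligned}\tag{12}
$$
Combine these using (7):
$$
\begin{aligned}
\mathbb E_t\Delta J_t&\le\alpha_t\Big[-(1-r)\frac{E_t}{\tau_t}-\mu\big(\|\phi^t\|^2-(1+r)\langle y^t,\phi^t\rangle+\|y^t\|^2\big)+CR_t\Big]\\
&\le\alpha_t\big[-\tfrac\mu2\|\phi^t-y^t\|^2+CR_t\big].
\end{aligned}
$$
The last step uses $0\le r\le1$.

Fix a large $t_1$, restrict to the event $\gamma_{t_1}\le\tau_{t_1}^{-1/5}$, and stop at the first later $t$ with $\gamma_t>\tau_t^{-1/5}$. Since $\gamma_{t+1}\le\gamma_t+C/t$, (11) gives $1+J_t\ge\frac12(1+E_t/\tau_t)$ up to and including that time. Before that time, the terms $\alpha_t(\omega_t+\gamma_t)$ have a finite sum; in the private case this uses $\kappa>0$. So (RS) applies to the stopped process $1+J_t$.

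By (8), the probability that the restriction holds and no stopping occurs tends to one as $t_1\to\infty$. Hence, almost surely, $J_t$ converges, $E_t/\tau_t$ is bounded, and
$$\sum_t\alpha_t\|\phi^t-y^t\|^2<\infty,\qquad \sum_t\alpha_tR_t<\infty.$$

It remains to identify the limit. Since $\langle u^t,y^t\rangle=V_t/\tau_t$,
$$\langle u^t,\phi^t\rangle/\tau_t=O(\|\phi^t-y^t\|+\gamma_t).$$
By (7) and $-\langle y^t,\phi^t\rangle\le\|y^t\|\|\phi^t-y^t\|$, the same bound holds for $U_t/\tau_t$. Cauchy–Schwarz gives $\sum_{t\le T}\alpha_t\|\phi^t-y^t\|=O(\sqrt{\log T})$.

Now sum the middle line of (12). Its left side stays bounded. Its martingale part converges, because the conditional variances are $O(t^{-2})$. This bounds the sum of $\alpha_tK_t/\tau_t$ as well, and so
$$\sum_{t\le T}\alpha_tE_t/\tau_t=O(\sqrt{\log T}).$$
As $\sum_{t\le T}\alpha_t\asymp\log T$, we have $E_t/\tau_t\to0$ along a subsequence. Along it, $y^t\to0$ by Lemma 1(iv), and so $J_t\to0$. Since $J_t$ converges, (11) proves the lemma. ∎

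Let $\bar\omega_s:=\rho_s\log s$ in the private case and $\bar\omega_s:=\tau_s^{-1/5}+\delta_s$ in the nonprivate case. Then $\bar\omega_s\to0$ and $\varepsilon_s=O(\bar\omega_s)$. Almost surely, for large $s$, we have $\omega_k\le\bar\omega_s$ for all $k\ge s$.

Fix constants $M\ge A\ge1$, to be chosen below. Given $s$, put $\Lambda:=\max\{E_s,M\bar\omega_s\}$, and let $s'$ be the least index with
$$D:=\sum_{k=s}^{s'-1}\delta_k\ge A(1+\Lambda).$$
For large $s$ we have $D\le2A(1+\Lambda)$, and hence $\bar\omega_sD\le4A\Lambda/M$. By Lemma 2, $s'/s\to1$.

**Lemma 3.** For suitable $A$ and $M$, almost surely for all large $s$,
$$\max_{s\le t\le s'}E_t\le2\Lambda\qquad\text{and}\qquad E_{s'}\le\Lambda/2.$$

*Proof.* The constants $C$ below do not depend on $A$ or $M$. In the private case, while $E_k\le2\Lambda$, (3) and Lemma 1 give
$$\|n^k\|^2\le C\delta_k\rho_s\Lambda,\qquad\|\delta_ku^k\|^2\le C\delta_k\rho_s\Lambda(1+\Lambda).$$
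By (AH), the martingale sums in (5) and (6) are then at most $C\Lambda\sqrt{A/M}$ and $C\Lambda D/\sqrt M$, respectively. In the nonprivate case they vanish.

Let $s\le k\le t\le s'$, and suppose that $E_j\le2\Lambda$ for $s\le j<t$. By (3), $\rho_j\|e^j\|+\varepsilon_j\le C\Lambda/\sqrt M$ for these $j$. The same holds for $j=t$, since $\|\Delta e^j\|\le C\delta_j$. Also $\sum_j(a/j)K_j=o(\Lambda)$, because $s'/s\to1$. Summing (5) gives
$$E_t-E_k+\mu\sum_{j=k}^{t-1}\delta_j\|\phi^j\|^2\le C\Lambda\sqrt{A/M}+o(\Lambda)\le\Lambda/4,\tag{13}$$
provided that $M/A$ is large. By induction on $t$, we have $E_t\le2\Lambda$ throughout the window. Moreover, $\sum_j\delta_j\|\phi^j\|^2\le2\Lambda/\mu$.

In the window, Lemma 1 and $\|e^j\|^2\le CK_j$ give
$$U_j+\langle u^j,\phi^j\rangle\le K_j+C(1+\Lambda)\|\phi^j\|^2,\qquad |V_j|\le C\Lambda(1+\Lambda).$$
Summing (6) therefore yields
$$\sum_{j=s}^{s'-1}\delta_jE_j\le C\Lambda(1+\Lambda)+\frac{C\Lambda D}{\sqrt M}\le C\Lambda D\Big(\frac1A+\frac1{\sqrt M}\Big).$$
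Choose $A$, and then $M$, so that this is at most $\Lambda D/4$. Some $k$ in the window then has $E_k\le\Lambda/4$, and (13) gives $E_{s'}\le\Lambda/2$. ∎

Apply Lemma 3 to consecutive windows. Since $\bar\omega_s/\bar\omega_{s'}\to1$, eventually
$$E_{s'}/\bar\omega_{s'}\le\tfrac23\max\{E_s/\bar\omega_s,M\}.$$
Together with the bound inside each window, this gives $E_t=O(\bar\omega_t)$. Lemma 1(iv) and $\bar\lambda^t=O(\varepsilon_t)$ then give $\mathrm{err}_t=O(\bar\omega_t)$. ∎

### A.5 Proof of Theorem 2

We derive a contradiction almost surely on the event $\mathrm{err}_t=o(\rho_t)$. On this event $\gamma_t\to0$, and $U_t$, $\|\phi^t\|^2$, $\|u^t\|^2$, and $|V_t|$ are all $o(\rho_t)$.

Sum (6) over $[s,2s)$. By (AH) with $S=\varepsilon_s\tau_s$, the martingale term is $O(\rho_s\sqrt{\tau_s\log s})=o(\rho_s\tau_s)$. Hence
$$\sum_{k=s}^{2s-1}\delta_kE_k=o(\rho_s\tau_s).\tag{14}$$
By (3), $\sum_k\|n^k\|^2\le\rho_s^2\tau_s$ for large $s$. So (AH) shows that the martingale sums in (4) are also $o(\rho_s\tau_s)$.

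The agents' noises are independent, so
$$\mathbb E_k\|Q\sigma^k\|^2\ge\tfrac12\mathbb E_k\|\sigma_1^k-\sigma_2^k\|^2\ge\tfrac12\big(\mathbb E_k\|\sigma_1^k\|^2-\|\phi_1^k\|^2\big).$$
As $\varepsilon_k\to0$, the step $\sigma_1^k$ lies on the boundary of $B$ with conditional probability tending to one. The right side is therefore at least $c$ for large $k$. By the scalar Azuma–Hoeffding inequality and Borel–Cantelli, the partial sums of $\varepsilon_k\|Q\sigma^k\|^2$ differ from those of their conditional means by $O(\varepsilon_s\sqrt{s\log s})=o(\rho_s\tau_s)$.

Summing (4) now gives $E_t\ge c\rho_s\tau_s$ for $3s/2\le t\le2s$. The left side of (14) is then at least $c\rho_s\tau_s^2$, a contradiction. ∎

### A.6 Proof of Theorem 3

The hypothesis says that $a/3>1-\theta$. Fix $q$ with $1-\theta<q<a/3$.

**Lemma 4.** Let $t_0$ exceed a constant that does not depend on $\lambda^1$. On the event $E_{t_0}\ge t_0^q$, with conditional probability at least $1-3t_0^{-2}$, the run winds up and $E_t\ge t^q/4$ for all $t\ge t_0$.

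*Proof.* Consider a window $[s,2s]$ with $\Lambda:=E_s\ge s^q$. While $E_k\le4\Lambda$, we have $\|n^k\|^2\le C\delta_k\Lambda$ and $\|u^k\|\le C\Lambda$. Apply (AH) to $n^k$ with $S=C\tau_s\Lambda$, and to $u^k/k$ with $S=C\Lambda^2/s$. The total failure probability over $s=2^jt_0$, $j\ge0$, is at most $3t_0^{-2}$. Assume that no failure occurs.

The remaining error terms in (4) and (5) sum to $O(\tau_s)$, and $\hat E_t-E_t=O(\tau_s)$. Thus, up to the first time that the energy exceeds $4\Lambda$,
$$E_t=\Lambda+\sum_{k=s}^{t-1}\frac akK_k+O\big(\sqrt{\tau_s\Lambda\log s}\big).\tag{15}$$
The error is uniformly $o(\Lambda)$, since $q>1-\theta$. As $0\le K_k\le E_k$ and $a<1$, the discrete Gronwall inequality gives
$$(1-o(1))\Lambda\le E_t\le3\Lambda\qquad(s\le t\le2s).\tag{16}$$
In particular, the restriction $E_k\le4\Lambda$ never binds.

Divide (6) by $k\delta_k$ and sum by parts. Use (7), $\|z^k\|\le C\tau_s$, and $|V_k|\le C\Lambda\sqrt{m_s\Lambda}$ to obtain
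$$\sum_{k=s}^{t-1}\frac{U_k-2K_k}k=O(\Lambda\chi_s),\qquad \chi_s:=\sqrt{\frac{\tau_s\log s}\Lambda}+\frac{\sqrt{m_s\Lambda}}{\tau_s}+\sqrt{\frac{\log s}s}.\tag{17}$$
Since $3K_k=E_k-(U_k-2K_k)$, we may replace $K_k$ by $E_k/3$ in (15) at a cost of $O(\Lambda\chi_s)$. Gronwall's inequality then gives
$$E_t=(t/s)^{a/3}\Lambda\,\big(1+O(\chi_s)\big).\tag{18}$$

We claim that $E_{2s}\ge(2s)^q$. If $\Lambda\ge4s^q$, this follows from (16). Otherwise $m_s\Lambda=O(s^{q-a})$, so $\chi_s=o(1)$, and the claim follows from (18) and $a/3>q$. By induction, $E_s\ge s^q$ for every $s=2^jt_0$. Then (16) gives $E_t\ge t^q/4$ for all $t\ge t_0$.

By this lower bound and (8), $\chi_s=O(s^{-c})$ almost surely. These errors are summable over the dyadic windows, so (18) shows that $E_t/t^{a/3}$ converges to a finite positive limit. Consequently,
$$\|e^t\|^2\le2m_tE_t\to0,\qquad\|u^t\|=O(t^{a/3}).$$
By (16) and (17), every late window contains a $k$ with $U_k\ge\Lambda/2$. Since $U_k\le C(\|u^k\|+\tau_k)$ and $\tau_k=o(k^{a/3})$, we get $\limsup_t\|u^t\|/t^{a/3}>0$. Hence the run winds up. ∎

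*Proof of (i).* Fix $\sigma^\circ$ in the interior of $\mathcal B$ with $Q\sigma^\circ\ne0$. The noise has full support. So with positive probability, $\|\sigma^t-\sigma^\circ\|\le\|Q\sigma^\circ\|/2$ for all $t<t_0$. For large $t_0$ this forces $\|e^{t_0}\|\ge1$, and hence $E_{t_0}\ge ct_0^a\ge t_0^q$. Apply Lemma 4.

*Proof of (ii).* Fix a large $t_0$ with $3t_0^{-2}\le\eta/2$. For $t\le t_0$, the quantity $\|v^t-u^1\|$ is bounded independently of $\lambda^1$ and of the noise. By Lemma 1(iii), $E_{t_0}\ge t_0^q$ once $\|u^1\|$ is large enough. Apply Lemma 4.

*Proof of (iii).* Rescale $\delta_1$ so that $B=[-1,1]$. Write
$$e^t=(x_t,-x_t),\qquad v^t=(y_t-g_t,\,-y_t-g_t),$$
where $g_t=\mu\bar z^t+O(1)$ is the mean gradient. Then $K_t=x_t^2/m_t$, and by (2) and (9),
$$|\Delta x_t|\le\delta_t,\qquad\Delta y_t=-\rho_{t+1}x_{t+1}+O(\delta_t).\tag{19}$$

Choose $A$ so that, with probability at least $1-\eta/2$, we have $|\xi_p^t|\le A\log(2t)$ for all $t$ and $p$. Work on this event and on the event of Lemma 4. Constants may now depend on $A$.

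Let $C_1$ bound $\varepsilon_1+|g_t|$ whenever $|\bar z^t-\bar z^1|\le1$. Call step $t$ *active* if
$$|\bar z^t-\bar z^1|\le1\qquad\text{and}\qquad|y_t|\le A\log(2t)+C_1.$$
If the first condition holds and the second fails, then $\sigma_1^t=-\sigma_2^t=\operatorname{sign}y_t$, and $\bar z$ does not move. We therefore bound the total radius of the active steps.

Consider a window $[s,2s)$ with $s=2^jt_0$. At an active step $U_t=O(\log s)$, so $K_t\ge s^q/8$ when $t_0$ is large. Hence
$$|x_t|\ge X:=\sqrt{m_{2s}s^q/8}\asymp s^{(q-a)/2}.$$
Note that $X\to0$ and $\rho_sX/\delta_s\to\infty$.

Split the window into $O(s\delta_s/X)$ blocks of at most $X/(2\delta_s)$ steps each. In a block containing an active step, $x_t$ keeps its sign and $|x_t|\ge X/2$. By (19), $y_t$ then moves monotonically, by at least $c\rho_sX$ per step. Such a block has $O(\log s/(\rho_sX))$ active steps. The total radius of the active steps in the window is thus at most
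$$C\,\delta_s\cdot\frac{s\delta_s}X\cdot\frac{\log s}{\rho_sX}=O\big(s^{1-\theta-q}\log s\big).$$

Choose $t_0$ so large that these bounds sum to at most $\eta$ over all windows. Then enlarge $M$ so that no step before $t_0$ is active, which is possible by the argument in (ii). By induction, $\bar z^t$ never leaves the $\eta$-neighborhood of $\bar z^1$, and its total variation is at most $\eta$. Since $w^{t+1}=\bar z^t+O(\delta_t)$, the model $w^t$ converges to a point within $\eta$ of $\bar z^1$. ∎
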